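\documentclass[sigconf,screen,nonacm]{acmart}

\AtEndPreamble{%
  \theoremstyle{acmplain}
  \newtheorem{fact}[theorem]{Fact}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\br}{\underline{\mathrm{R}}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fractional Substitution and the Border Rank of Tubal Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gauss's algorithm computes $c$ independent complex products with $3c$ real multiplications. This is optimal for exact algorithms. Approximate algorithms can be cheaper than exact ones, and they can share work between independent problems. For approximate bilinear algorithms, Spiizer recently proved the lower bound $2c+2$ and left the gap to $3c$ open.

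We prove that the answer is $3c$. More generally, the real algebra $\R^r\times\C^c$ has border rank exactly $r+3c$. So approximation does not help bilinear algorithms for any real tubal ring, and in particular for real cyclic convolution. The complex border rank is $r+2c$, so no polynomial equation for tensors of small rank can give this bound.

Our tool is fractional substitution. It sets the same fraction of every product to zero, and it uses matroid union to pass from fractions to actual subspaces.

The method has three more consequences. For multiplication modulo a real polynomial of degree $d$ with $c$ distinct pairs of non-real roots, the border rank is between $d+c/2$ and $d+c$. It is $d+c$ if at most one of these pairs is repeated. Approximate division-free circuits with product gates of fan-in two need at least $5c/2$ product gates for $c$ complex products. Finally, over every field, an approximate bilinear algorithm with $N+s$ products for $N$ independent scalar multiplications contains, in the limit, at least $N-35s$ of the standard products.
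\end{abstract}

\keywords{border rank, complex multiplication, tubal rings, substitution method, matroid union}

\maketitle

\section{Introduction}\label{sec:intro}

A bilinear algorithm multiplies linear forms in one input by linear forms in the other, and returns linear combinations of the products. The least number of products is the \emph{rank} of the problem. An \emph{approximate} bilinear algorithm has coefficients that depend on a parameter $\delta$, and it only has to be correct in the limit $\delta\to0$. The least number of its products is the \emph{border rank} \cite{bcs}.

The two counts can be far apart. Multiplication modulo $\tau^d$ has rank $2d-1$ over an infinite field, and border rank $d$. Approximation can also merge independent problems. Sch\"onhage found pairs of problems whose joint border rank is much smaller than the sum of their border ranks \cite{schonhage}. So a lower bound for one instance says little about many instances.

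This paper studies many instances of complex multiplication over $\R$. One instance needs three real products, even approximately. We show that nothing is saved by approximating many instances together.

\subsection{Motivation}\label{sec:motivation}

Spiizer \cite{spiizer} compared several models of computation on the product of $\C^c$ over $\R$. Exact circuits with product gates of fan-in two need $3c$ product gates. Approximate circuits with unbounded fan-in need only $2c+1$. This leaves open whether the saving comes from the approximation alone. For approximate bilinear algorithms, he proved that the count is between $2c+2$ and $3c$ when $c\ge2$. He also reported a numerical search for $c=3$ that points to $3c$.

\paragraph{Tubal rings.} The algebras $\R^r\times\C^c$ are the tubal rings \cite{avron}. They include real cyclic convolution, which underlies the t-product of tensors \cite{kilmer}. After a Fourier transform, a real convolution becomes a list of real and complex products. The question is whether each complex product in the list must be paid for in full.

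\paragraph{Real and complex border rank.} With complex coefficients, the product of $\C^c$ becomes $2c$ scalar multiplications. A polynomial that vanishes on all real tensors of rank at most $R$ also vanishes on all complex ones. So flattenings, and all other equations for border rank, stop at $2c$. A better bound must use the ground field, and it must do so in a way that survives limits.

\paragraph{The structure of approximate algorithms.} For $N$ independent scalar multiplications, every optimal exact circuit uses the standard products, up to scalings and shifts \cite{spiizer}. With spare products and approximation, the individual products may diverge and cancel each other. One would like to know how many of them can do so.

\subsection{Previous work}\label{sec:previous}

Over an infinite field, multiplication modulo a polynomial of degree $d$ with $t$ distinct irreducible factors has rank $2d-t$ \cite{winograd}. Alder and Strassen extended the lower bound to associative algebras \cite{alder}. For $\R^r\times\C^c$ this gives the rank $r+3c$. These bounds are false for border rank in general, as the modulus $\tau^d$ shows. For $\C^c$, the best earlier bound we know is Spiizer's $2c+2$.

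The closest technique is the border substitution method of Landsberg and Micha{\l}ek \cite{lm}. It removes products by restricting one input to a subspace. It then uses the symmetries of the tensor to make the limit of this subspace invariant. We use the same two steps, with a torus of symmetries.

The valuations of the minors of a matrix form a valuated matroid \cite{dress}. The faces of its convex extension are matroid polytopes \cite{murota,speyer}. Our profiles are read off from this extension. We combine three of them by the matroid union theorem \cite{schrijver}. The final averaging is a fractional covering argument, of the kind that appears in Derksen's $G$-stable rank \cite{derksen}. We know of no earlier use of this combination for border rank.

Kruskal's theorem gives conditions for the uniqueness of an exact decomposition \cite{kruskal}. Lovitz and Petrov extended it by matroid methods, also to decompositions with spare terms \cite{lovitz}. Bhaskara, Charikar and Vijayaraghavan proved a robust version for decompositions of bounded norm \cite{bcv}. Our rigidity theorem concerns only the diagonal tensor. It allows spare terms, approximation and unbounded norms at the same time.

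\subsection{Our results}\label{sec:results}

We write $\br_\F$ for border rank over a field $\F$ (Definition~\ref{def:border}). The border rank of an algebra is that of its multiplication.

\begin{theorem}[Tubal rings]\label{mthm:tubal}
For all $r,c\ge0$,
\begin{displaymath}
    \br_\R(\R^r\times\C^c)=r+3c.
\end{displaymath}
(Proved in Appendix~\ref{sec:poly}.)
\end{theorem}

So every real tensor close enough to the product of $\C^c$ has rank at least $3c$. The ratio between real and complex border rank is $3/2$ for these tensors, in arbitrarily large dimension. Real cyclic convolution of length $d$ has border rank $\lfloor(3d-1)/2\rfloor$.

\paragraph{Multiplication modulo a polynomial.} Theorem~\ref{mthm:tubal} is the squarefree real case of the next result. Put
\begin{displaymath}
    \eps(f)=\begin{cases}
        0&\text{if }f\equiv1\pmod3,\\
        1/f&\text{if }f\equiv2\pmod3,\\
        1/(f+1)&\text{if }f\equiv0\pmod3.
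    \end{cases}
\end{displaymath}

\begin{theorem}[Multiplication modulo a polynomial]\label{mthm:poly}
Let $\F$ be an infinite field. Let $P=\prod_jQ_j^{f_j}$ have degree $d$, where the $Q_j$ are distinct monic separable irreducible polynomials of degrees $n_j$. Then the border rank $R$ of $\F[\tau]/(P)$ over $\F$ satisfies
\begin{displaymath}
    \sum_{j:\,n_j\ge2}\frac{n_j}2\bigl(1-\eps(f_j)\bigr)\;\le\;R-d\;\le\;\sum_j(n_j-1).
\end{displaymath}
(Proved in Propositions~\ref{prop:lower} and~\ref{prop:upper}.)
\end{theorem}

Over $\R$, let $P$ have $c$ distinct irreducible quadratic factors, with multiplicities $f_1,\dots,f_c$. The theorem reads
\begin{displaymath}
    d+c-\sum_{j=1}^c\eps(f_j)\le R\le d+c.
\end{displaymath}
Since $\eps\le1/2$, we always have $R\ge d+c/2$. We have $R=d+c$ whenever $\sum_j\eps(f_j)<1$, for example when at most one $f_j$ exceeds $1$. So approximation does help for repeated roots. The modulus $(\tau^2+1)^f$ has rank $4f-1$ and border rank $2f+1$. A product of $f$ distinct irreducible quadratics has border rank $3f$.

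\paragraph{Inner products and circuits.} Let $\mathrm{IP}_{m,c}$ be the real bilinear map that computes $c$ independent sums $\sum_{i=1}^mx_iy_i$ with $x,y\in\C^m$. An \emph{approximate circuit}, as in \cite{spiizer}, has scalars in $\R[\delta,\delta^{-1}]$. Its outputs are polynomials in $\delta$ and the inputs, and they are correct at $\delta=0$. It may use constants, nested products and commutativity.

\begin{theorem}[Inner products and circuits]\label{mthm:ip}
Let $m,c\ge1$.
\begin{enumerate}
    \item[(a)] $\br_\R(\mathrm{IP}_{m,c})=(2m+1)c$.
    \item[(b)] Every division-free approximate circuit over $\R$ for the product of $\C^c$, with product gates of fan-in two, has at least $5c/2$ product gates.
\end{enumerate}
(Proved in Appendix~\ref{sec:ip}.)
\end{theorem}

So for $c\ge3$, the count $2c+1$ of \cite{spiizer} cannot be reached with fan-in two.

\paragraph{Rigidity.} We write an algorithm as a sum of terms $\ell_{1,p}\ell_{2,p}\ell_{3,p}$. The first two linear forms are the factors of the $p$-th product. The third records its coefficients in the outputs.

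\begin{theorem}[Rigidity]\label{mthm:rigid}
Let $\F$ be any field. Suppose that
\begin{displaymath}
    \sum_{p=1}^{N+s}\ell_{1,p}(x)\,\ell_{2,p}(y)\,\ell_{3,p}(z)=\sum_{j=1}^Nx_jy_jz_j+O(\delta),
\end{displaymath}
for linear forms with coefficients in $\F((\delta))$. Then for at least $N-35s$ indices $j$, some term on the left equals $x_jy_jz_j+O(\delta)$. (Proved in Appendix~\ref{sec:rigid}.)
\end{theorem}

The loss must be linear in $s$. Over an infinite field, and for $s\le N/2$, one can compute $s$ pairs of coordinates by Toom-Cook at three new points each. This leaves only $N-2s$ standard terms.

\section{Overview of the proofs}\label{sec:overview}

We describe the main steps here. Appendices~\ref{sec:prelim} to~\ref{sec:rigid} contain all details.

\subsection{Fractional substitution}

Consider an approximate algorithm with $R$ terms for a trilinear form $T$ on three spaces of dimension $N$. Cover the terms by three sets $I_1,I_2,I_3$. In the $k$-th space, pass to the subspace on which the $k$-th factors of the terms in $I_k$ vanish. All terms then vanish. So $T$ vanishes on the limits of the three subspaces.

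The difficulty is that we cannot choose these limits. For $\C^c$, two linear conditions may remove a whole factor $\C$, while we need each factor to account for three terms. So one choice of sets is not enough, and we average over many.

For each space and each $t\le N/R$, we take a random set that contains every term with probability $t$. Among all such distributions, we choose one that minimizes the expected valuation of a certain minor. Let $z(t)$ be the expected dimension of the limit subspace inside one factor. We call $z$ the \emph{profile} of that factor. In each space the profiles add up to $N-Rt$.

By linear programming duality, the optimal distribution is supported on the bases of a matroid. If $t_1+t_2+t_3\ge1$, the matroid union theorem then gives sets $I_1,I_2,I_3$ that cover all terms. Moreover, the coordinates that survive in these covers again form a matroid (Proposition~\ref{prop:frac}).

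\subsection{Products of fields}

Suppose that complex multiplication, as a real trilinear form, vanishes on three nonzero real subspaces of $\C$. Then all three are lines. So the dimensions $(0,2,2)$ are possible, but $(1,1,2)$ are not. This is the only place where the ground field enters.

Matroid augmentation would lead from the first triple to the second. So the three profiles of one factor satisfy
\begin{displaymath}
    z_1(t_1)+z_2(t_2)+z_3(t_3)\le3
\end{displaymath}
whenever $t_1+t_2+t_3\ge1$ and all three values are positive. It follows that the areas under the three profiles add up to at most $2$ (Proposition~\ref{prop:area}). The total area in each space is $N^2/(2R)$. For $\C^c$ we have $N=2c$, so
\begin{displaymath}
    3\cdot\frac{(2c)^2}{2R}\le2c,\qquad\text{that is,}\qquad R\ge3c.
\end{displaymath}

\subsection{Real factors, repeated factors and rigidity}

To include real factors, we integrate over $[0,2/3]$ only. A repeated factor splits into levels. The area inequality then applies to each triple of levels in a triangular array. The loss $\eps(f)$ comes from covering this triangle fractionally.

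For rigidity we use the single value $t=1/2$. There every profile takes the value $0$, $1/2$ or $1$. A count shows that most connected components of the three matroids consist of one term and one coordinate. For most such terms, we can make all other terms vanish and keep that coordinate. This identifies the limit of the term.

\section{Discussion and open problems}\label{sec:open}

Theorem~\ref{mthm:tubal} settles the question of \cite{spiizer} on approximate bilinear algorithms. Several of our other bounds are not known to be tight.

For approximate circuits with fan-in two, the count for $\C^c$ is between $5c/2$ and $3c$. Our proof turns each product gate into two bilinear products. It then forgets that they have the same output coefficients. By Theorem~\ref{mthm:ip}(a), this reduction cannot give more than $5c/2$.

We do not know whether the upper bound in Theorem~\ref{mthm:poly} is always the exact value. Over $\R$, only the terms $\eps(f_j)$ separate the bounds. For irreducible factors of degree at least three a new idea seems necessary, since our averaging never gives more than $3d/2$.

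In Theorem~\ref{mthm:rigid}, the best constant is between $2$ and $35$. The value $2$ would give another proof that $\br_\R(\C^c)=3c$.

\appendix

\section{Preliminaries}\label{sec:prelim}

\subsection{Trilinear forms and border rank}

We view a bilinear map as a trilinear form, by pairing its output with a third vector. Let $T$ be a trilinear form on $\F^{E_1}\times\F^{E_2}\times\F^{E_3}$. The $E_k$ are disjoint finite sets of \emph{coordinates}, and $N_k=|E_k|$.

\begin{definition}[Border rank]\label{def:border}
An \emph{approximate algorithm} for $T$ with $R$ terms is an identity
\begin{equation}\label{eq:alg}
    \sum_{p\in\Pi}\ell_{1,p}\,\ell_{2,p}\,\ell_{3,p}=T+O(\delta),\qquad|\Pi|=R.
\end{equation}
Here $\ell_{k,p}$ is a linear form in the coordinates $E_k$ with coefficients in $\F((\delta))$, and $O(\delta)$ is a form with coefficients in $\delta\F[[\delta]]$. The least such $R$ is $\br_\F(T)$.
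\end{definition}

By truncation, Laurent polynomials give the same number. Over $\R$, we have $\br_\R(T)\le R$ if and only if $T$ is a limit of real forms of rank at most $R$. This follows from the curve selection lemma \cite{bcr}.

The form $T$ is \emph{concise} if no nonzero vector in one of the three spaces makes $T$ vanish identically in the other two. In that case the forms $\ell_{k,p}$ span all linear forms in $E_k$, so $R\ge N_k$.

\begin{definition}[Grading]\label{def:grading}
A \emph{grading} of $T$ gives each coordinate $\nu$ an integer weight $w_\nu$, such that every monomial of $T$ has total weight $0$. A \emph{piece} is the set of all coordinates of one $E_k$ that have a given weight. A subspace of $\F^{E_k}$ is \emph{graded} if it is spanned by vectors that are each supported on one piece.
\end{definition}

\subsection{Standard facts}

Let $\K$ be the field of Hahn series in $\delta$ over $\F$, with real exponents. It contains $\F((\delta))$ and all real powers of $\delta$. Let $v$ be its valuation. A vector is \emph{integral} if its entries have nonnegative valuation. Its \emph{reduction} is then the vector of constant terms. For a subspace $U\subseteq\K^G$, the reductions of its integral vectors form a subspace $\overline U\subseteq\F^G$ of the same dimension.

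\begin{fact}[Minors]\label{fact:minors}
Take a matrix whose rows form a basis of $U$. The sets of columns whose maximal minor has least valuation are the bases of a matroid on $G$. They are exactly the sets $S$ for which the projection $\overline U\to\F^S$ is bijective.
\end{fact}

Indeed, normalize the matrix to be the identity on one such set. By Cramer's rule it becomes integral, and its reduction generates $\overline U$.

The \emph{polytope} of a matroid is the convex hull of the indicator vectors of its independent sets.

\begin{fact}[Matroids {\cite[Chapters~40 and~42]{schrijver}}]\label{fact:matroids}
\begin{enumerate}
    \item[(a)] The polytope of a matroid with rank function $\rho$ consists of the vectors $y\ge0$ with $\sum_{e\in Z}y_e\le\rho(Z)$ for all $Z$.
    \item[(b)] Take matroids with rank functions $\rho_1,\rho_2,\rho_3$ on one ground set. The unions of one independent set from each are the independent sets of a matroid. Its rank function is
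    \begin{displaymath}
        \rho(Z)=\min_{Y\subseteq Z}\Bigl(|Z\setminus Y|+\sum_k\rho_k(Y)\Bigr).
    \end{displaymath}
\end{enumerate}
\end{fact}

\begin{fact}[Kneser's theorem for fields \cite{hlx,bsz}]\label{fact:kneser}
Let $K/\F$ be a finite field extension and let $U,V\subseteq K$ be nonzero $\F$-subspaces. Let $UV$ be the span of their products. Then $H=\{x\in K:xUV\subseteq UV\}$ is a subfield, and
\begin{displaymath}
    \dim UV\ge\dim U+\dim V-\dim H.
\end{displaymath}
\end{fact}

\begin{fact}[A coupling]\label{fact:coupling}
For every $\sigma>0$ there are three random variables, each uniform on $[0,2\sigma/3]$, whose sum is always $\sigma$.
\end{fact}

For $\sigma=1$, take $u$ uniform on $[0,1/3]$. Then take one of the triples $(u,\,u+\frac13,\,\frac23-2u)$ and $(u+\frac13,\,u,\,\frac23-2u)$, with equal probability. The general case follows by scaling.

\section{Fractional substitution}\label{sec:frac}

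Fix a concise form $T$, a grading of $T$, and an algorithm \eqref{eq:alg}. We modify the algorithm in two ways.

First, we add multiples of a high power of $\delta$ to the coefficients of the forms $\ell_{k,p}$. We choose them so that, for each $k$, any $N_k$ of these forms are linearly independent. This is possible because a nonzero polynomial does not vanish on a product of infinite sets. If the power is high enough, each term changes by $O(\delta)$.

Second, we fix an irrational number $\theta$ with $3|\theta|\max_\nu|w_\nu|<1$, and we multiply each variable $\nu$ by $\delta^{\theta w_\nu}$. We call this the \emph{twist}. It does not change $T$. All coefficients of the error still have positive valuation. From now on, $\ell_{k,p}$ denotes the twisted form over $\K$.

\subsection{One space}

Fix $k$, and write $E=E_k$ and $N=N_k$. For $I\subseteq\Pi$ with $|I|\le N$, let
\begin{displaymath}
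    X_k(I)=\{x\in\K^E:\ \ell_{k,p}(x)=0\text{ for all }p\in I\}.
\end{displaymath}
This space has dimension $N-|I|$. For $J\subseteq E$ with $|I|+|J|=N$, let $\omega(I\sqcup J)\in\R\cup\{\infty\}$ be the valuation of the determinant of the $N$ linear forms $\ell_{k,p}$ ($p\in I$) and $x_\nu$ ($\nu\in J$). We call $J$ \emph{optimal for $I$} if it minimizes $\omega(I\sqcup J)$ for this $I$.

\begin{lemma}[Graded limits]\label{lem:graded}
The subspace $\overline{X_k(I)}$ is graded. If $J$ is optimal for $I$, then its part supported on a piece $D$ has dimension $|J\cap D|$.
\end{lemma}

\begin{proof}
Up to sign, the determinant above is the minor of the coefficient matrix of $(\ell_{k,p})_{p\in I}$ on the columns $E\setminus J$. Up to signs and a common factor, these minors are the maximal minors of a basis of the kernel $X_k(I)$, on the columns $J$. By Fact~\ref{fact:minors}, $J$ is optimal if and only if $\overline{X_k(I)}\to\F^J$ is bijective.

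By the twist, a finite value $\omega(I\sqcup J)$ lies in $\Z+\theta\sum_{\nu\notin J}w_\nu$. Since $\theta$ is irrational, all optimal sets have the same total weight. Fix an optimal $J$, and take the basis of $\overline{X_k(I)}$ that is the identity on $J$. Suppose that the basis vector of $\mu\in J$ has a nonzero entry at $\nu\notin J$. Then $J-\mu+\nu$ is also optimal, so $w_\mu=w_\nu$. Hence this vector is supported on the piece of $\mu$.
\end{proof}

\begin{lemma}[Profiles]\label{lem:profiles}
For each $t\in[0,N/R]$ there are a matroid $M_k(t)$ of rank $N$ on $\Pi\sqcup E$ and a random basis $S$ of it, with the following properties.
\begin{enumerate}
    \item[(a)] In every basis $I\sqcup J$ of $M_k(t)$, the set $J$ is optimal for $I$.
    \item[(b)] $\Pr[p\in S]=t$ for all $p\in\Pi$.
    \item[(c)] The functions $\zeta_\nu(t)=\Pr[\nu\in S]$, for $\nu\in E$, are piecewise linear, possibly with jumps. They satisfy $\zeta_\nu(0)=1$ and $\sum_{\nu\in E}\zeta_\nu(t)=N-Rt$.
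\end{enumerate}
The only basis of $M_k(0)$ is $E$.
\end{lemma}

\begin{proof}
For $t=0$ take $S=E$. Let $t>0$. Consider the distributions on sets $S$ of size $N$ with $\omega(S)<\infty$ that satisfy (b). One of them is the following. With probability $Rt/N$ take a uniform $N$-subset of $\Pi$, and otherwise take $E$. Choose a distribution that minimizes the expectation of $\omega(S)$.

This is a linear program. By duality, there are real numbers $\lambda_p$ such that every set in the support minimizes
\begin{displaymath}
    \omega(S)-\sum_{p\in S\cap\Pi}\lambda_p.
\end{displaymath}
These numbers are the valuations of the maximal minors of the space of vectors
\begin{displaymath}
    \bigl((\delta^{-\lambda_p}\ell_{k,p}(x))_{p\in\Pi},\ x\bigr),\qquad x\in\K^E.
\end{displaymath}
By Fact~\ref{fact:minors}, the minimizing sets are the bases of a matroid $M_k(t)$. Comparing sets with the same $I$ gives (a).

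The parameter $t$ occurs only in the right-hand side of the linear program. So an optimal solution can be chosen piecewise linear in $t$. Finally, $|S|=N$ gives the sum in (c).
\end{proof}

We put $\zeta_\nu(t)=0$ for $t>N/R$. The \emph{profile} of a piece $D$ and its \emph{area} are
\begin{displaymath}
    z_D(t)=\sum_{\nu\in D}\zeta_\nu(t),\qquad\area(D)=\int_0^\infty z_D(t)\,dt.
\end{displaymath}
By (c), the pieces of $E_k$ satisfy
\begin{equation}\label{eq:total}
    \sum_{D\subseteq E_k}\area(D)=\frac{N_k^2}{2R}.
\end{equation}

\subsection{Three spaces}

Fix $t_k\in[0,N_k/R]$ with $t_1+t_2+t_3\ge1$. A \emph{cover} is a triple of bases $I_k\sqcup J_k$ of the matroids $M_k(t_k)$ with $I_1\cup I_2\cup I_3=\Pi$. A set of coordinates \emph{survives} if it lies in $J_1\cup J_2\cup J_3$ for some cover.

\begin{proposition}[Fractional substitution]\label{prop:frac}
\begin{enumerate}
    \item[(a)] The surviving sets are the independent sets of a matroid $\cM$ on $E_1\sqcup E_2\sqcup E_3$. Its polytope contains the vector with entries $\zeta_\nu(t_k)$, for $\nu\in E_k$.
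    \item[(b)] If $J$ survives, then $T$ vanishes on a product of three graded subspaces whose part on each piece $D$ has dimension at least $|J\cap D|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Extend the three matroids by loops to the ground set $\Pi\sqcup E_1\sqcup E_2\sqcup E_3$. Let $\rho_k$ be their rank functions, and let $M$ be their union. Let $y$ be the vector with entry $1$ on $\Pi$ and entry $\zeta_\nu(t_k)$ at $\nu\in E_k$.

Since $t_1+t_2+t_3\ge1$, the vector $y$ is at most the sum of the expected indicator vectors of the three random bases. Its entries are also at most $1$. So for all $Y\subseteq Z$,
\begin{displaymath}
    \sum_{e\in Z}y_e\le|Z\setminus Y|+\sum_k\rho_k(Y).
\end{displaymath}
By Fact~\ref{fact:matroids}, $y$ is a convex combination of independent sets of $M$. Each of them contains $\Pi$, because $y$ is $1$ there.

Let $\cM$ be the contraction $M/\Pi$. Its polytope contains the required vector. A set $J$ is independent in $\cM$ if and only if $\Pi\cup J$ lies in a union of three bases. This says that $J$ survives.

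(b) Take a cover for $J$. Every term of the algorithm vanishes on $X_1(I_1)\times X_2(I_2)\times X_3(I_3)$. Evaluate at integral vectors and reduce. The error has positive valuation, so $T$ vanishes on the product of the spaces $\overline{X_k(I_k)}$. Lemma~\ref{lem:graded} gives their dimensions.
\end{proof}

\section{The area inequality}\label{sec:area}

We keep the notation of Appendix~\ref{sec:frac}. Pieces $D_k\subseteq E_k$, $k=1,2,3$, form a \emph{field triple of degree $n$} if the following holds. Each $\F^{D_k}$ can be identified with a field $K$ of degree $n$ over $\F$, so that $T$ restricts to $\varphi(xyz)$ for a nonzero $\F$-linear map $\varphi:K\to\F$.

\begin{lemma}\label{lem:pointwise}
Let $D_1,D_2,D_3$ be a field triple of degree $n\ge2$. If $t_1+t_2+t_3\ge1$ and all three numbers $z_{D_k}(t_k)$ are positive, then their sum is at most $3n/2$.
\end{lemma}

\begin{proof}
Suppose that $\varphi(xyz)$ vanishes on $U\times V\times W$ for nonzero subspaces of $K$. The pairing $\varphi(xy)$ is nondegenerate, so $\dim UV\le n-\dim W<n$. Hence the field $H$ of Fact~\ref{fact:kneser} is a proper subfield, and
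\begin{displaymath}
    \dim U+\dim V+\dim W\le n+\dim H\le3n/2.
\end{displaymath}
By Proposition~\ref{prop:frac}(b), a surviving subset of $D_1\cup D_2\cup D_3$ that meets all three pieces therefore has at most $3n/2$ elements.

Now suppose that the sum in the lemma exceeds $3n/2$. By Proposition~\ref{prop:frac}(a), some surviving set $J\subseteq D_1\cup D_2\cup D_3$ has more than $3n/2$ elements. It must miss a piece, say $D_1$. Since $3n/2\ge n+1$, it has at least two elements in each of $D_2$ and $D_3$.

As $z_{D_1}(t_1)>0$, some singleton $\{\nu\}\subseteq D_1$ survives. In the matroid $\cM$, augment $\{\nu\}$ with elements of $J$ until it has size $|J|$. The result contains all but one element of $J$. So it meets all three pieces, a contradiction.
\end{proof}

\begin{proposition}[Area inequality]\label{prop:area}
A field triple of degree $n\ge2$ satisfies
\begin{displaymath}
    \area(D_1)+\area(D_2)+\area(D_3)\le n.
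\end{displaymath}
\end{proposition}

\begin{proof}
Put $h_k(t)=\frac1n\sup_{t'\ge t}z_{D_k}(t')$ for $t\ge0$, and $h_k(t)=1$ for $t<0$. These functions are nonincreasing, and $h_k(0)=1$. If $t_1+t_2+t_3\ge1$ and all $h_k(t_k)$ are positive, then
\begin{equation}\label{eq:h}
    h_1(t_1)+h_2(t_2)+h_3(t_3)\le3/2.
\end{equation}
Indeed, apply Lemma~\ref{lem:pointwise} at points $t'_k\ge\max(t_k,0)$ that approach the three suprema.

Let $a_k=\sup\{t:h_k(t)>0\}$ and $\sigma=a_1+a_2+a_3-1$. Then
\begin{equation}\label{eq:gap}
    \frac{\area(D_k)}n\le\int_0^{a_k}h_k(t)\,dt=a_k-\int_0^\infty\bigl(1-h_k(a_k-u)\bigr)\,du.
\end{equation}
The last integrand is nonnegative. So the claim holds if $\sigma\le0$.

Let $\sigma>0$, and take $(u_1,u_2,u_3)$ from Fact~\ref{fact:coupling}. The numbers $a_k-u_k$ add up to $1$. Almost surely all $u_k$ are positive, so all $h_k(a_k-u_k)$ are positive. Taking expectations in \eqref{eq:h} gives
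\begin{displaymath}
    \sum_k\int_0^{2\sigma/3}\bigl(1-h_k(a_k-u)\bigr)\,du\ge\frac{2\sigma}3\cdot\frac32=\sigma.
\end{displaymath}
So the right-hand sides of \eqref{eq:gap} add up to at most $(1+\sigma)-\sigma=1$.
\end{proof}

\section{Multiplication modulo a polynomial}\label{sec:poly}

We use the notation of Theorem~\ref{mthm:poly}. Let $K_j=\F[\tau]/(Q_j)$. By the Chinese remainder theorem and separability,
\begin{displaymath}
    \F[\tau]/(P)\cong\prod_jK_j[\xi]/(\xi^{f_j}).
\end{displaymath}
Choose nonzero $\F$-linear maps $\varphi_j:K_j\to\F$. Up to a change of basis, the trilinear form of this algebra is
\begin{displaymath}
    T=\sum_j\ \sum_{i_1+i_2+i_3=f_j-1}\varphi_j(x_{j,i_1}\,y_{j,i_2}\,z_{j,i_3}),
\end{displaymath}
where $x_{j,i},y_{j,i},z_{j,i}\in K_j$ for $0\le i<f_j$. It is concise.

Fix an integer $L>\max_jf_j$. Give the coordinates of $x_{j,i}$ and $y_{j,i}$ the weight $jL+i$. Give those of $z_{j,i}$ the weight $-2jL+i-f_j+1$. This is a grading, with one piece for each of $x_{j,i}$, $y_{j,i}$ and $z_{j,i}$. Every summand of $T$ gives a field triple of degree $n_j$.

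The next lemma is needed only for repeated factors. The couplings in its proof are special cases of those of Pebody \cite{pebody}. We construct them directly.

\begin{lemma}[Covering a triangle]\label{lem:triangle}
Let $g_{k,i}\ge0$, for $k=1,2,3$ and $0\le i<f$. Suppose that $g_{1,i_1}+g_{2,i_2}+g_{3,i_3}\ge1$ whenever $i_1+i_2+i_3=f-1$. Then
\begin{displaymath}
    \sum_{k,i}g_{k,i}\ge\frac{2f+1-\eps(f)}3.
\end{displaymath}
\end{lemma}

\begin{proof}
We construct a random triple with sum $f-1$ whose $k$-th entry is uniform on $\{0,\dots,l_k-1\}$. Permute its entries at random. Then each entry takes each value with probability at most $\frac13\sum_k1/l_k$. Taking expectations in the hypothesis gives
\begin{equation}\label{eq:harmonic}
    \sum_{k,i}g_{k,i}\ge\frac3{1/l_1+1/l_2+1/l_3}.
\end{equation}

\emph{Case $f=3u+1$.} Choose uniformly among the triples $(i,\,i+u,\,2u-2i)$ with $0\le i\le u$ and $(i,\,i-u-1,\,4u+1-2i)$ with $u<i\le2u$. Here $l_1=l_2=l_3=2u+1$.

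\emph{Case $f=3u+2$.} Choose a uniform monotone lattice path from $(0,0)$ to $(u,u)$, and a uniform lattice point $(\alpha,\beta)$ on it. Then $\alpha+\beta$ is uniform on $\{0,\dots,2u\}$. The numbers of points of the path in the $u+1$ columns are exchangeable, so $\alpha$ is uniform on $\{0,\dots,u\}$. The same holds for $\beta$. Take the triple $(\alpha,\beta,2u-\alpha-\beta)$, and add $u+1$ to one of its first two entries, chosen at random. Here $(l_1,l_2,l_3)=(2u+2,2u+2,2u+1)$.

\emph{Case $f=3u+3$.} With probability $\frac{2u+1}{2u+3}$, take the triple of the previous case and add $1$ to its last entry. With probability $\frac1{2u+3}$ each, take $(i,\,u-i,\,2u+2)$ or $(u+1+i,\,2u+1-i,\,0)$, with $i$ uniform on $\{0,\dots,u\}$. Here $(l_1,l_2,l_3)=(2u+2,2u+2,2u+3)$.

In the three cases, the right-hand side of \eqref{eq:harmonic} is
\begin{displaymath}
    \frac{2f+1}3,\qquad\frac{(2f-1)(f+1)}{3f},\qquad\frac{f(2f+3)}{3(f+1)}.
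\end{displaymath}
Each equals $(2f+1-\eps(f))/3$.
\end{proof}

\begin{proposition}\label{prop:lower}
Every approximate algorithm for $T$ has
\begin{displaymath}
    R\ge d+\sum_{j:\,n_j\ge2}\frac{n_j}2\bigl(1-\eps(f_j)\bigr).
\end{displaymath}
\end{proposition}

\begin{proof}
The right-hand side is at most $3d/2$. So we may assume that $d/R\ge2/3$. For a piece $D$, put
\begin{displaymath}
    \load(D)=\int_0^{2/3}\bigl(|D|-z_D(t)\bigr)\,dt\ge0.
\end{displaymath}
By Lemma~\ref{lem:profiles}(c), the loads of all pieces in the three spaces add up to
\begin{equation}\label{eq:load}
    3\int_0^{2/3}Rt\,dt=\frac{2R}3.
\end{equation}
We bound the total load of the pieces of one factor $K[\xi]/(\xi^f)$, where $K$ has degree $n$.

\emph{Case $n=1$.} Suppose that $T$ vanishes on $U\times V\times W$ for subspaces of $\F[\xi]/(\xi^f)$. We claim that their dimensions add up to at most $2f$. This is clear if $U=0$. Otherwise choose $x\in U$ with the least order $i$ in $\xi$. Then $\dim U\le f-i$. The bilinear form $T(x,\cdot,\cdot)$ has rank $f-i$, so $\dim V+\dim W\le2f-(f-i)$. This proves the claim.

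By Proposition~\ref{prop:frac}, the profiles of the $3f$ pieces of this factor add up to at most $2f$ whenever $t_1+t_2+t_3=1$ and all $t_k\in[0,2/3]$. Average over the coupling of Fact~\ref{fact:coupling} with $\sigma=1$. The total load is then at least $\frac23(3f-2f)=\frac23f$.

\emph{Case $n\ge2$.} By Proposition~\ref{prop:area}, the loads of a field triple add up to at least $2n-n=n$. Apply Lemma~\ref{lem:triangle} to the loads divided by $n$. The total load is at least
\begin{displaymath}
    \frac n3\bigl(2f+1-\eps(f)\bigr)=\frac23\Bigl(nf+\frac n2\bigl(1-\eps(f)\bigr)\Bigr).
\end{displaymath}
Add these bounds over all factors and compare with \eqref{eq:load}.
\end{proof}

The upper bound combines Toom-Cook with the classical approximate algorithm for the modulus $\tau^f$ \cite[Chapter~15]{bcs}.

\begin{proposition}\label{prop:upper}
Let $\F$ be infinite and let $K=\F[\tau]/(Q)$ have degree $n$. Then $\br_\F(K[\xi]/(\xi^f))\le nf+n-1$.
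\end{proposition}

\begin{proof}
Write the inputs as $\sum_ia_i\xi^i$ and $\sum_ib_i\xi^i$, with polynomials $a_i,b_i$ in $\tau$ of degree less than $n$. Put
\begin{displaymath}
    \hat a=\sum_{i<f}\delta^ia_iQ^{-i},\qquad\hat b=\sum_{i<f}\delta^ib_iQ^{-i}.
\end{displaymath}
Write $\sum_{i+j=k}a_ib_j=r_k+Qs_k$, with $\deg r_k<n$ and $\deg s_k\le n-2$. The outputs are $r_0,\dots,r_{f-1}$. Modulo $\delta^f$,
\begin{displaymath}
    \hat a\hat b\equiv\sum_{k<f}\delta^k\bigl(r_kQ^{-k}+s_kQ^{1-k}\bigr).
\end{displaymath}
The coefficients of the powers of $\delta$ on the right lie in the space of functions $GQ^{1-f}$ with $\deg G\le nf+n-2$. Such a function has a unique expansion $\sum_{k=-1}^{f-1}h_kQ^{-k}$ with $\deg h_k<n$.

Choose $nf+n-1$ points $\beta\in\F$ with $Q(\beta)\neq0$. By interpolation, each $h_k$ is an $\F$-linear function of the values at these points. Compute the products $\hat a(\beta)\hat b(\beta)$, and apply this linear function to them. For $0\le k<f$ the result is $\delta^kr_k+O(\delta^{k+1})$. Divide it by $\delta^k$.
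\end{proof}

\begin{proof}[Proof of Theorems~\ref{mthm:tubal} and~\ref{mthm:poly}]
Theorem~\ref{mthm:poly} follows from Proposition~\ref{prop:lower}, and from Proposition~\ref{prop:upper} applied to each factor. For Theorem~\ref{mthm:tubal}, take a squarefree real polynomial with $r$ linear and $c$ irreducible quadratic factors. Then $d=r+2c$, and both bounds give $R-d=c$.
\end{proof}

\section{Inner products and circuits}\label{sec:ip}

\begin{proof}[Proof of Theorem~\ref{mthm:ip}(a)]
The trilinear form of $\mathrm{IP}_{m,c}$ is
\begin{displaymath}
    T=\sum_{j=1}^c\sum_{i=1}^m\operatorname{Re}(x_{j,i}\,y_{j,i}\,z_j).
\end{displaymath}
It is concise, with $N_1=N_2=2mc$ and $N_3=2c$. Fix an integer $L>m$. Give $x_{j,i}$, $y_{j,i}$ and $z_j$ the weights $jL+i$, $jL-i$ and $-2jL$. Each of the $mc$ summands then gives a field triple of degree $2$.

Add the inequalities of Proposition~\ref{prop:area} for these triples. Each piece of the third space is counted $m$ times. By \eqref{eq:total},
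\begin{displaymath}
    2\cdot\frac{(2mc)^2}{2R}+m\cdot\frac{(2c)^2}{2R}\le2mc.
\end{displaymath}
So $R\ge(2m+1)c$.

The upper bound is the classical bound for the border rank of a real matrix pencil. It suffices to treat $c=1$. The form $T$ also belongs to the map $(x,z)\mapsto(x_1z,\dots,x_mz)$. Write $z=z'+\mathrm{i}z''$ with real $z',z''$, and put $\beta_k=\mathrm{i}+k\delta$. The $2m$ points $\beta_k,\bar\beta_k$ are distinct. So a unique polynomial $G$ over $\R(\delta)$ of degree less than $2m$ satisfies $G(\beta_k)=x_k$ for all $k$, and it depends linearly on $x$. Toom-Cook computes $G(\tau)(z'+z''\tau)$ with $2m+1$ products. Its value at $\beta_k$ is $x_kz+O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mthm:ip}(b)]
Let the circuit have $R$ product gates. Let $\ell_p$ and $\ell'_p$ be the linear parts of the two inputs of the $p$-th one, over $\R(\delta)$. By induction on the gates, the quadratic part of every gate lies in the span of the products $\ell_p\ell'_p$. This is Strassen's homogenization \cite{strassen}. So for $u=(x,y)\in\C^c\times\C^c$ we get an identity
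\begin{displaymath}
    \sum_{p=1}^R\lambda_p\,\ell_p(u)\,\ell'_p(u)=xy+O(\delta),
\end{displaymath}
with vectors $\lambda_p$ over $\R(\delta)$. Polarize it with a second input $u'=(x',y')$:
\begin{displaymath}
    \sum_{p=1}^R\lambda_p\bigl(\ell_p(u)\ell'_p(u')+\ell'_p(u)\ell_p(u')\bigr)=xy'+yx'+O(\delta).
\end{displaymath}
This is an approximate bilinear algorithm for $\mathrm{IP}_{2,c}$ with $2R$ products. By (a), $2R\ge5c$.
\end{proof}

\section{Rigidity}\label{sec:rigid}

\begin{proof}[Proof of Theorem~\ref{mthm:rigid}]
Let $T=\sum_jx_jy_jz_j$ and $R=N+s$. We may assume $s\le N$, so that $1/2\le N/R$. Give $x_j,y_j,z_j$ the weights $j,j,-2j$. Every piece is then a single coordinate. We label the coordinates of each $E_k$ by $1,\dots,N$. Write $M_k=M_k(1/2)$, and let $\zeta_{k,j}$ be the profile of the $j$-th coordinate of $E_k$ at $t=1/2$.

We apply Proposition~\ref{prop:frac} with $t_k=t_l=1/2$ for two indices $k\neq l$, and with the third parameter $0$. A cover is then a pair of bases of $M_k$ and $M_l$ with $I_k\cup I_l=\Pi$. All coordinates of the third space survive with it. So part~(b) of the proposition shows that
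\begin{equation}\label{eq:disjoint}
    \text{no cover has the same label in }J_k\text{ and }J_l.
\end{equation}
By part~(a), $\zeta_{k,j}+\zeta_{l,j}\le1$ for all $j$.

\emph{Step 1: connected components.} A connected component of $M_k$ contains at most one coordinate. Indeed, two coordinates in one component lie on a common circuit. So some basis contains one of them and can exchange it for the other. Both bases have the same $I$. This contradicts Lemmas~\ref{lem:graded} and~\ref{lem:profiles}(a).

All bases have the same number of elements in a given component. If the component of $j$ contains $b$ terms, then $b/2+\zeta_{k,j}$ is therefore an integer. So $\zeta_{k,j}\in\{0,\frac12,1\}$, and the value $\frac12$ means that $b$ is odd.

\emph{Step 2: counting.} Call $j$ \emph{balanced} if $\zeta_{k,j}=\frac12$ for all $k$. Let $g$ be the number of balanced labels. For any other label, the inequalities $\zeta_{k,j}+\zeta_{l,j}\le1$ give $\sum_k\zeta_{k,j}\le1$. By Lemma~\ref{lem:profiles}(c),
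\begin{displaymath}
    \tfrac32g+(N-g)\ge3(N-R/2)=\tfrac32(N-s).
\end{displaymath}
So $g\ge N-3s$.

Call a term $p$ \emph{paired} in $M_k$ if its component is $\{p,j\}$ with $j$ balanced. Then every basis contains exactly one of $p$ and $j$, and they can be exchanged. Let $g_k$ be the number of paired terms in $M_k$. Each other balanced label has at least three terms in its component. So $g_k+3(g-g_k)\le R$, and
\begin{displaymath}
    R-g_k\le\tfrac32(R-g)\le6s.
\end{displaymath}
Hence all but at most $18s$ terms are paired in all three matroids. Fix such a term $p$.

\emph{Step 3: the three partners agree.} Suppose that $p$ is paired with $j$ in $M_k$ and with $j'\neq j$ in $M_l$. Since $\zeta_{l,j}>0$, some cover has $j\in J_l$. Change its basis of $M_k$ inside $\{p,j\}$ so that it contains $j$. Change its basis of $M_l$ inside $\{p,j'\}$ so that it contains $p$. The result is a cover with $j$ in both $J_k$ and $J_l$, against \eqref{eq:disjoint}. So $p$ has the same partner $j$ in all three matroids.

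\emph{Step 4: the limit of the twisted term.} Here $o(1)$ denotes a scalar or a form all of whose coefficients have positive valuation. Take a cover by $M_2$ and $M_3$, and change both bases inside $\{p,j\}$ so that they contain $j$. Now $I_2\cup I_3=\Pi\setminus\{p\}$.

By Lemma~\ref{lem:graded}, there are integral vectors $y\in X_2(I_2)$ and $z\in X_3(I_3)$ that reduce to the $j$-th unit vector. They make every term other than $p$ vanish. So
\begin{equation}\label{eq:isolate}
    \ell_{1,p}(x)\,\ell_{2,p}(y)\,\ell_{3,p}(z)=x_j+o(1)
\end{equation}
as linear forms in $x$. In particular $\ell_{1,p}=\alpha_1(x_j+o(1))$ for a scalar $\alpha_1$. By symmetry, $\ell_{2,p}=\alpha_2(y_j+o(1))$ and $\ell_{3,p}=\alpha_3(z_j+o(1))$. Substituting these in \eqref{eq:isolate} gives $\alpha_1\alpha_2\alpha_3=1+o(1)$. So the twisted term equals $x_jy_jz_j+o(1)$.

\emph{Step 5: removing the twist.} Run the argument with $\theta$ and with $-\theta$. At least $R-36s=N-35s$ terms satisfy the conclusion of Step~4 both times. The monomials $x_jy_jz_j$ have weight $0$, so such a term has the same partner $j$ both times.

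Subtract $x_jy_jz_j$ from the untwisted term. Suppose that a monomial of the difference has weight $w$ and a coefficient of valuation $e$. Then $e+\theta w>0$ and $e-\theta w>0$, so $e>0$. Hence the term equals $x_jy_jz_j+O(\delta)$. The same holds before the perturbation of Appendix~\ref{sec:frac}. Distinct terms have distinct partners, which completes the proof.
\end{proof}

\end{document}
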